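# Constant and Cut Can Lose to Exponential Decay: Small Gradients under Isotropic Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting the learning rate by a constant factor at regular intervals is usually regarded as a discretization of exponential decay. Ge et al. (2018) showed that both schemes are near optimal on noisy quadratics. They hoped that the smooth version might be better, and proposed the gradient norm as a way to go beyond quadratics.

We separate the two schemes under this criterion. We study the final iterate of SGD on $L$-smooth, $G$-Lipschitz convex functions with initial gap $\Delta$. The noise is additive, isotropic and Gaussian, with sufficiently large total variance $\sigma^2$, and schedules must work in every dimension. Let $\epsilon$ be the target gradient norm, and let $\kappa=L\Delta/\epsilon^2$ be large. For $\log\kappa\le G/\epsilon\le\kappa$, the best deterministic schedule needs $\Theta(\sigma^2\epsilon^{-2}\log\kappa\,\log(G/\epsilon))$ steps, and exponential decay attains this. For any fixed cut factor, every constant and cut scheme with equal phases needs $\Omega(\sigma^2\epsilon^{-2}\log^2\kappa)$ steps. The hard instance is a convex function that converts the periodic cuts into steady growth of the gradient.

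## 1 Introduction

Theory and practice both tend to treat two learning rate schemes as interchangeable. One holds the rate constant for a while and then divides it by a fixed factor $q$. The other multiplies it by a number slightly below one at every step. Suitably matched, the two never differ by more than a factor of $q$. It is natural to expect their guarantees to agree up to a constant.

Ge et al. (2018) proved that on stochastic quadratics both schemes come within logarithmic factors of the minimax rate. Their bound for exponential decay is smaller by one logarithm, but a gap between two upper bounds may be an artifact of the analysis. They also asked whether quadratics are special, and suggested that the gradient norm might explain these schemes on general convex problems. Does it ever matter whether the decay is smooth?

The main contribution of this work is to show that it does. We consider smooth, Lipschitz, convex objectives with large isotropic Gaussian noise, and count the steps needed to make the gradient of the final iterate small.

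First, constant and cut schemes pay two logarithms of the effective condition number $\kappa$. The relevant quantity is the ratio of the current learning rate to the sum of the remaining ones. Apart from end effects, this ratio is constant under exponential decay and is a sawtooth under constant and cut. We construct a convex function that acts as a ratchet: each tooth adds a fixed amount to the squared gradient norm.

Second, no convex function admits such a ratchet under exponential decay. The second logarithm is replaced by $\log(G/\epsilon)+\log\log\kappa$, with no dependence on the dimension. Third, the factor $\log(G/\epsilon)$ is necessary for every schedule.

In summary, for large $\kappa$ and $\sigma/\epsilon$, and for $\log\kappa\le G/\epsilon\le\kappa$, the number of steps in units of $\sigma^2/\epsilon^2$ is:

- $\Omega_q(\log^2\kappa)$ for every constant and cut scheme with equal phases and cut factor $q$;
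- $O(\log\kappa\,\log(G/\epsilon))$ for exponential decay;
- $\Omega(\log\kappa\,\log(G/\epsilon))$ for every deterministic, dimension independent schedule.

At $G/\epsilon=\log\kappa$, the two schemes therefore differ by a factor of $\Omega_q(\log\kappa/\log\log\kappa)$.

**Paper organization**: Section 2 discusses related work and Section 3 gives the setup. Section 4 compares the two schemes, Section 5 treats arbitrary schedules, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

We discuss earlier results first, and then the sources of our techniques.

**Work on learning rate schedules:** Geometric decay on quadratics is analyzed by Ge et al. (2018; 2019) and Pan et al. (2022). Beyond quadratics, Li et al. (2021) study exponential decay and Wang et al. (2021) study constant and cut. For the function value of the final iterate, Grimmer & Shen (2026) derive optimal schedules on smooth convex problems. We are not aware of an earlier worst case separation between the two schemes when both are tuned.

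**Work on making the gradient small:** The closest results are those of Allen-Zhu (2018) and Foster et al. (2019). Using recursive regularization, they obtain a statistical term of $\sigma^2/\epsilon^2$ times three logarithms. Foster et al. also prove a lower bound of $\Omega(\sigma^2\epsilon^{-2}\log\kappa)$ for general algorithms. Those results assume only bounded variance and do not need a Lipschitz objective. Our model is narrower. Within it, plain SGD removes up to almost two of the three logarithms. Our lower bounds are larger than theirs but apply only to SGD.

**Techniques:** Our hard instance is inspired by the temperature ratchet of Reimann et al. (1996). We realize it as a maximum of tangent planes, as is standard in convex interpolation (Taylor et al., 2017). The upper bound starts from the time reversal identity of Crooks (1999). It also uses a volume argument for the logarithmic Laplace transform due to Klartag (2006), and a coupling by change of measure in the style of Arnaudon et al. (2006). We prove the versions that we need.

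## 3 Problem Setup

**Notation**: Norms are Euclidean, $\|v\|_M^2=v^\top Mv$, and $u_+=\max(u,0)$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants unless stated otherwise.

The objective $f:\mathbb R^d\to\mathbb R$ is convex, $L$-smooth and $G$-Lipschitz, with $f(w_0)-\inf f\le\Delta$. SGD performs the updates
$$w_t=w_{t-1}-\eta_t\big(\nabla f(w_{t-1})+e_t\big),\qquad e_t\sim\mathcal N\big(0,\tfrac{\sigma^2}{d}I\big)\ \text{independently}.$$
As in Ge et al. (2018), the noise is additive with a fixed covariance. Here that covariance is isotropic.

Given a target $\epsilon$, the effective condition number is $\kappa\overset{\rm def}{=}L\Delta/\epsilon^2$. A *schedule* is a deterministic sequence $\eta_1,\dots,\eta_T\ge0$. It may depend on $L,G,\Delta,\sigma,\epsilon$, but not on $f$ or $d$. It is *successful* if $\mathbb E\|\nabla f(w_T)\|^2\le\epsilon^2$ for every $d$ and every such $f$ and $w_0$.

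## 4 Comparison between Constant and Cut Schemes and Exponential Decay

### 4.1 Suboptimality of constant and cut schemes

A *constant and cut scheme* with cut factor $q>1$ has $J$ phases of $m$ steps each, and uses the rate $\eta_1q^{-(j-1)}$ in phase $j$. The next result holds for every choice of $\eta_1$, $m$ and $J$.

**Theorem 1.** *For each $q>1$ there are constants $c_q,C_q>0$ with the following property. Suppose $\kappa\ge C_q$, $G\ge C_q\epsilon$, and $\sigma/\epsilon$ is sufficiently large in terms of $\kappa$ and $q$. Then every successful constant and cut scheme with cut factor $q$ has*
$$T\ge c_q\,\frac{\sigma^2}{\epsilon^2}\log^2\kappa .$$

In high dimension, noise exerts a deterministic outward pressure on the radius of a block of coordinates. The cuts make this pressure oscillate. Two radii that respond at different speeds reveal the current position within a phase. Our function uses that information to set new directions in motion in each phase.

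### 4.2 Guarantee for the exponential decay scheme

**Theorem 2.** *Let $S>0$, and let $K,m\ge1$ be integers with $e^K\ge LS$. Set $T=Km$ and $\eta_t=S(e^{1/m}-1)e^{-t/m}$. If $KG\le\sigma\le G\sqrt m$, then*
$$\mathbb E\|\nabla f(w_T)\|^2\lesssim\frac\Delta S+\frac{\sigma^2}{m}\log\frac{2KG\sqrt m}{\sigma}.$$

For a large universal constant $C'$, take $S=C'\Delta/\epsilon^2$, $K=\lceil\log(LS)\rceil$ and $m=\lceil C'\sigma^2\epsilon^{-2}\log(2KG/\epsilon)\rceil$. This gives the following.

**Corollary 3.** *There is a universal $C$ such that, if $\kappa\ge3$, $G\ge\epsilon$ and $\sigma\ge CG\log\kappa$, then an exponential decay scheme is successful with*
$$T\lesssim\frac{\sigma^2}{\epsilon^2}\,\log\kappa\cdot\log\frac{2G\log\kappa}{\epsilon}.$$

The proof views the iterates from an anchor point, in units that shrink with the learning rate. In these units the noise level is constant and, by convexity, the potential decreases with time. Time reversal then makes a large final gradient exponentially unlikely for each fixed anchor. The difficulty is that the right anchor is random, and a union bound over its location costs a second factor of $\log\kappa$. Lemma 10 removes this cost by using convexity again.

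## 5 Arbitrary Learning Rate Schemes

Exponential decay is optimal among all schedules, including oscillating ones, in the following range.

**Theorem 4.** *Suppose $\kappa$ exceeds a universal constant, $\log\kappa\le G/\epsilon\le\kappa$, and $\sigma/\epsilon$ is sufficiently large in terms of $\kappa$. Then every successful schedule has*
$$T\gtrsim\frac{\sigma^2}{\epsilon^2}\,\log\kappa\cdot\log\frac G\epsilon .$$

This matches Corollary 3 up to a universal constant. In particular, the Lipschitz constant matters even when it is far below the noise level.

## 6 Conclusions and Discussion

Two schemes that agree up to a constant factor at every step can have worst case costs of different orders. In our model, exponential decay is the better of the two, and in the range of Theorem 4 no schedule improves on it.

**How special is the separation?** The instance in Theorem 1 is high dimensional and tailored to the schedule. Its constant $c_q$ is small, so we draw no conclusion about typical training runs. The theorem does not cover unequal phases or cut factors that tend to one. Our proof of Theorem 2 uses isotropy, which makes the dynamics reversible. We leave open the case of a general covariance, and whether an adaptive algorithm can remove the factor $\log(G/\epsilon)$.

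## A Proofs of Results in Section 4.1

### A.1 The high dimensional limit

Here and in Appendix C we rescale so that $\epsilon=L=1$ and $\Delta=\kappa$. We write $s_t=\sum_{i>t}\eta_i$.

Let $\varphi(y,r_1,\dots,r_k)$ be convex, 1-smooth, $G$-Lipschitz and even in each $r_i$, where $y$ lies in a Hilbert space. Take a starting point $x_0$ with nonnegative radii and $\varphi(x_0)-\inf\varphi\le\kappa$. For weights $\alpha_i>0$ with $\sum\alpha_i\le1$, define $x_t=(y_t,r_{1,t},\dots,r_{k,t})$ by
$$y_t=y_{t-1}-\eta_t\nabla_y\varphi(x_{t-1}),\qquad r_{i,t}=\sqrt{\big(r_{i,t-1}-\eta_t\partial_{r_i}\varphi(x_{t-1})\big)^2+\alpha_i\sigma^2\eta_t^2}.\tag1$$

**Lemma 5.** *If the schedule is successful, then $\|\nabla\varphi(x_T)\|\le1$.*

*Proof.* Restrict $y$ to the finite dimensional span of the vectors $y_t$ and $\nabla_y\varphi(x_t)$. This does not change (1). Define $f(w)=\varphi(y,\|z_1\|,\dots,\|z_k\|)$, where the block $z_i$ has $(\alpha_i+o(1))d$ coordinates. Any remaining coordinates are unused.

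A convex function that is even in $r_i$ is nondecreasing in $|r_i|$. Applying this to $\varphi$ and to $\|x\|^2/2-\varphi$ shows that $f$ is convex and 1-smooth. Also $\|\nabla f\|=\|\nabla\varphi\|$.

Let $d\to\infty$. In probability, the noise in $y$ vanishes, the squared norm of the noise in block $i$ tends to $\alpha_i\sigma^2$, and its radial component vanishes. By induction on $t$, the reduced coordinates of $w_t$ tend to $x_t$. Bounded convergence finishes the proof. $\square$

We obtain $\varphi$ as the Moreau envelope, with parameter $\iota$, of a convex $\Gamma$-Lipschitz function $\psi$. The envelope is $\Gamma$-Lipschitz and $(1/\iota)$-smooth, inherits evenness, and satisfies $\inf\psi\le\varphi\le\psi$. Moreover,
$$\nabla\varphi(x)\in\partial\psi(\hat x)\quad\text{for a point }\hat x\text{ with }\|\hat x-x\|\le\iota\Gamma.\tag2$$

**Lemma 6.** *If $G\ge2$ and $\kappa\ge4$, a successful schedule has $s_0\ge\kappa/8$ and*
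$$\sigma\Big(\sum_{i>t}\eta_i^2\Big)^{1/2}\le2s_t+1\quad\text{for all }t.$$

*Proof.* Let $\varphi$ be the envelope of $2|\cdot|$ with $\iota=1$. Success forces $|x_T|\le1$. Using $\varphi$ as a function of $y$, started at $\kappa/2$, gives $\kappa/2-2s_0\le1$.

Using it as a function of one radius with $\alpha=1$ gives $r_i\ge(r_{i-1}^2+\sigma^2\eta_i^2)^{1/2}-2\eta_i$. By induction and the triangle inequality, $r_T+2s_t\ge\sigma(\sum_{i>t}\eta_i^2)^{1/2}$. $\square$

### A.2 The ratchet

For the rest of Appendix A, hidden constants may depend on $q$. Let $P=\log q$, $\nu(\theta)=e^{\theta\bmod P}$ and $\mathcal H=L^2(\mathbb R)\oplus L^2(\mathbb R)$.

**Lemma 7.** *There are a locally Lipschitz curve $Z=(Y_0,Y,R_1,R_2):[0,\infty)\to\mathbb R\times\mathcal H\times\mathbb R^2$ and a function $c(\theta)$ for which*
$$g=Z-Z'+(0,0,\nu/R_1,\nu/R_2),\qquad \bar x(\theta)=e^{-\theta}Z(\theta),\qquad \ell_\theta(x)=\langle g(\theta),x\rangle-e^{-\theta}c(\theta)$$
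*have the following properties.*

1. *$g$ is continuous and $\|Z\|+\|g\|\lesssim\sqrt{1+\theta}$. The functions $R_1,R_2,c$ and the three scalar coordinates of $g$ lie between positive constants.*
2. *$\ell_{\theta'}(\bar x(\theta'))\ge\max\{0,\ell_\theta(\bar x(\theta'))\}$ for all $\theta,\theta'\ge0$.*
3. *For each $\Theta\ge2$ there is a unit vector $v\in\mathcal H$ with $\langle g_Y(\theta),v\rangle\gtrsim\sqrt\Theta$ for all $\theta\ge\Theta$.*

*Proof.* Write $\tau=\theta'-\theta$, $[h]=h(\theta')-h(\theta)$ and $|\tau|_P=\operatorname{dist}(\tau,P\mathbb Z)$.

**Step 1: two radii determine the phase.** For $i=1,2$, let $R_i$ be the positive periodic solution of $R_i'=\nu/R_i-iR_i$. On $[0,P]$,
$$R_i^2=\frac{2e^\theta}{2i+1}+C_ie^{-2i\theta},\qquad C_i=\frac{2(q-1)}{(2i+1)(1-q^{-2i})}>0 .$$
A nontrivial combination of four real exponentials has at most three zeros, counted with multiplicity. Hence a line meets the arc $(R_1^2,R_2^2)$, $\theta\in[0,P]$, at most three times. A line through the common endpoint already meets it twice.

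This excludes an interior self-intersection, an interior point of zero velocity, and linearly dependent velocities at the two ends. Strict convexity of $R_1^2$ excludes an interior return to the endpoint. So the curve is a bi-Lipschitz image of a circle:
$$[R_1]^2+[R_2]^2\gtrsim|\tau|_P^2.\tag3$$

**Step 2: extracting work.** On $(0,P)$ the function $2R_1''-\nu/R_1$ is not identically zero, because its analytic continuation tends to infinity as $\theta\to-\infty$. Choose a smooth periodic $h$ that vanishes near $P\mathbb Z$ and has $\int_0^P(2R_1''-\nu/R_1)h>0$.

Replace $R_1$ by $R_1+\zeta h$ for a small $\zeta>0$. This preserves (3). Define
$$F=\nu/R_1-R_1-R_1'.$$
Then $F$ is supported on the support of $h$ and is $O(\zeta)$ in $C^1$. The integral
$$\int_0^PFR_1'=\int_0^P\big(\nu R_1'/R_1-R_1'^2\big)$$
vanishes at $\zeta=0$. Its derivative in $\zeta$ there is $\int_0^P(2R_1''-\nu/R_1)h>0$. So the mean $\Pi$ of $FR_1'$ is positive and of order $\zeta$. The last two coordinates of $g$ are $2R_1+F$ and $3R_2$.

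**Step 3: the moving directions.** Let $\chi$ be smooth, of unit $L^2$ norm, and supported in $[0,P/2]$. Let $H$ be smooth, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Put
$$k_1(\tau)=\tfrac12\|\chi(\cdot-\tau)-\chi\|^2,\qquad k_2(\tau)=\|H(\cdot-\tau)-H\|^2 .$$
Both functions are smooth and even. We have $k_1=1$ for $|\tau|\ge P/2$, and $k_2-|\tau|$ is constant for $|\tau|\ge1$. We may therefore fix $\gamma>0$ with $\gamma(k_2+k_2'+\tau-1)\ge-1/2$ for all $\tau$. Set
$$\xi=\frac{\Pi}{k_1''(0)+\gamma k_2''(0)+2\gamma},\qquad k=\xi(k_1+\gamma k_2),\qquad c_0=\xi\gamma,$$
$$Y(\theta)=\sqrt\xi\,\Big(\chi(\cdot-\theta),\ \sqrt{2\gamma}\,\big(H(\cdot-\theta)-H\big)\Big).$$
Then $\frac12\|[Y]\|^2=k(\tau)$ and $\langle Y'(\theta),[Y]\rangle=k'(\tau)$. For $\theta\ge\Theta$, the second component of $g_Y=Y-Y'$ equals $\sqrt{2\xi\gamma}$ on $[1,\Theta]$. This proves property 3.

Define $W$ by $W(0)=0$ and $W'=FR_1'-k''(0)-c_0$. By the choice of $\xi$, the function $W-\xi\gamma\theta$ is periodic and $O(\zeta)$ in $C^2$.

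**Step 4: the coordinate $Y_0$.** For a large constant $A$, we choose $Y_0$ so that
$$\langle g,Z\rangle-\tfrac12\|Z\|^2=\tfrac12A^2+\tfrac12R_1^2+R_2^2+W.\tag4$$
The contribution of $Y$ to the left side is $\xi(\frac12+\gamma k_2(\theta)-\gamma k_2'(\theta))$, whose linear growth equals that of $W$. With $\Lambda=Y_0^2/2$, equation (4) therefore reads $\Lambda-\Lambda'=A^2/2+b$, where $b$ is bounded, Lipschitz and independent of $A$. Take
$$\Lambda(\theta)=\tfrac12A^2+\int_0^\infty e^{-u}b(\theta+u)\,du.$$
Then $Y_0-A$, $Y_0'$ and the Lipschitz constant of $Y_0'$ are all $O(1/A)$. Finally set
$$\omega(\theta)=\int_0^\infty e^{-u}Y_0'(\theta+u)^2\,du,\qquad c=c_0-\omega.$$
For large $A$, property 1 holds, and (4) gives $\ell_\theta(\bar x(\theta))\ge0$.

**Step 5: convexity.** Let $E=e^{\theta'}(\ell_{\theta'}-\ell_\theta)(\bar x(\theta'))$. Expanding gives
$$E=\big[\langle g,Z\rangle-\tfrac12\|Z\|^2\big]+\tfrac12\|[Z]\|^2+\langle(Z-g)(\theta),[Z]\rangle-c(\theta')+e^\tau c(\theta).$$
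By (4), $E=[R_1]^2+\frac32[R_2]^2+D+E_0$, where
$$D=k(\tau)+k'(\tau)+[W]-F(\theta)[R_1]+c_0(e^\tau-1),$$
$$E_0=\tfrac12[Y_0]^2+Y_0'(\theta)[Y_0]+\omega(\theta')-e^\tau\omega(\theta).$$

Suppose $|\tau|\le P/2$. Both $D$ and $E_0$ vanish at $\tau=0$ together with their first derivatives in $\tau$. This follows from the definition of $W'$ and from $\omega'=\omega-Y_0'^2$. Since $F$ vanishes near the corners of $R_1$, we get $D=O(\zeta\tau^2)$ and $E_0=O(\tau^2/A^2)$. So (3) gives $E\ge0$.

Suppose $|\tau|>P/2$. Then
$$D=\xi\big(1+\gamma(k_2+k_2'+\tau-1+e^\tau)\big)+O(\zeta|\tau|_P)\ \ge\ \xi\big(\tfrac12+\gamma e^\tau\big)-O(\zeta|\tau|_P).$$
Combining this with (3) and completing the square,
$$E\ge\xi\big(\tfrac12+\gamma e^\tau\big)-O(\zeta^2)-O\big((1+e^\tau)/A^2\big).$$
Recall that $\xi$ has order $\zeta$. Fixing $\zeta$ small and then $A$ large gives $E\ge0$. $\square$

### A.3 Proof of Theorem 1

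We may assume $T=Jm\le\sigma^2\log^2\kappa$.

**The number of phases.** Lemma 6 at $t=0$ gives $\sigma\sqrt m\,\eta_1\le3s_0\lesssim m\eta_1$, so $m\gtrsim\sigma^2$. Applied to the last $\min(m,\lfloor\sigma^2/16\rfloor)$ steps, it gives $\eta_T\lesssim\sigma^{-2}$.

Let $s_e=m\eta_T/(q-1)$ be the total learning rate of the phases that would follow step $T$. Then $s_e\lesssim\log^2\kappa$. Since $q^J=(s_0+s_e)/s_e$ and $s_0\ge\kappa/8$, we obtain $J\gtrsim\log\kappa$.

It remains to show that $m\gtrsim\sigma^2\log\kappa$. Put
$$\delta^2=\frac{\sigma^2(q-1)}{2mq},\qquad\Theta=\frac{\log\kappa}{100},\qquad\beta^2=\frac{C_0}{\Theta}.$$
Suppose for a contradiction that $\delta^2\ge(N+2)\beta^2$. The constants $C_0$ and $N$ are chosen below.

**Rescaling.** Choose a cut at which $s_*=s_t+s_e$ is within a factor $q$ of $\kappa^{1/4}$. Measure learning rates in units of $s_*$, positions in units of $\beta s_*$, and gradients in units of $\beta$. The remaining time $s=(s_t+s_e)/s_*$ starts at some $S\gtrsim\kappa^{3/4}$.

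Use three radii $r_0,r_1,r_2$, with weights $N\beta^2/\delta^2$, $\beta^2/\delta^2$ and $\beta^2/\delta^2$. Let $a(s)=s\,\nu(\log(1/s))$. It lies in $[s,qs]$ and is constant on each phase. A step of length $\eta$ adds noise $2\eta a$ to $r_1^2$ and $r_2^2$, and $2N\eta a$ to $r_0^2$. Thus (1) discretizes
$$\dot y=-\nabla_y\varphi,\qquad\dot r_0=-\partial_{r_0}\varphi+\frac{Na}{r_0},\qquad\dot r_i=-\partial_{r_i}\varphi+\frac a{r_i}\quad(i=1,2),\tag5$$
where the dot denotes $-d/ds$.

Since $J\lesssim\log^2\kappa$, the horizon $S$ is bounded in terms of $\kappa$ and $q$, and all steps are $O_{\kappa,q}(\sigma^{-2})$. The solution below keeps its radii away from zero for $s\ge e^{-2\Theta}$. By the standard Euler estimate, the discretization error on that range tends to zero uniformly as $\sigma\to\infty$.

**The instance.** Write $y_0=|r_0|-\rho+Y_0(0)+B$ and use the coordinates $x=(y_0,y,|r_1|,|r_2|)$. Define
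$$\ell_*(x)=\ell_0(Z(0))+B\big(y_0-Y_0(0)\big)+M\sum_{i=1}^2\big(|r_i|-R_i(0)\big)_+,$$
$$\psi=\max\Big\{-1,\ \ell_*,\ \max_{0\le\theta\le2\Theta}\ell_\theta\Big\}.$$
The constants $B$ and $M$ exceed every scalar coordinate of $g$ by at least 1. We also require $M^2\ge4q$ and $M\ge4q/R_i(0)$ for $i=1,2$.

Along $\bar x$ we have $Y_0(0)-y_0\gtrsim1-e^{-\theta}$ and $\|\bar x(\theta)-\bar x(0)\|\lesssim1-e^{-\theta}$. So we can take $B$ large enough that $\ell_*\le\ell_0$ along $\bar x$ and $\ell_*(0)\le-1$.

The function $\psi$ is convex, because all coefficients of the $|r_i|$ are nonnegative. Its Lipschitz constant is $\Gamma\lesssim\sqrt\Theta$. Let $\varphi$ be its envelope with $\iota=1/s_*$. Start at $Z(0)+(B,0,0,0)$, where $r_0=\rho$. In the original units the instance is 1-smooth and $O(\sqrt{C_0})$-Lipschitz, with gap $O(\beta^2s_*)\le\kappa$.

**The times $s\ge2$.** Consider the region $y=Y(0)$, $r_0\ge\rho$, $r_i\ge R_i(0)$. There $\ell_*$ exceeds all other pieces by at least 1. So in (5), $y$ is fixed and
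$$\dot r_0=-B+\frac{Na}{r_0},\qquad\dot r_i=\frac a{r_i}-\min\big\{M,\ s_*(r_i-R_i(0))_+\big\}.$$
By comparison, $R_i(0)\le r_i\le\max\{R_i(0)+M/s_*,\,2qs/M\}$. At $s=2$ this gives $r_i=R_i(0)+O(1/s_*)$.

Set $N=4B(1+B)$ and consider the scalar equation for $r_0$. For large $\rho$, its solution is below $\rho$ at $s=2$. For $\rho=S$ it is above $\rho$ at $s=2$. Otherwise we would have $r_0\le(1+B)S$ throughout, and $r_0^2$ would increase by at least $N(S^2-4)-2B(1+B)S^2>0$. Hence some $\rho\ge S$ gives $r_0=\rho$ at $s=2$. Fix this $\rho$.

Because $a$ is nonincreasing in time, a solution that drops below $\rho$ never returns to it. So the trajectory stays in the region until $s=2$.

**The times $e^{-2\Theta}\le s\le2$.** Define an ideal path by $Z(0)+(B(s-1),0,0,0)$ for $s\in[1,2]$ and by $\bar x(\log(1/s))$ afterwards. It solves (5) with two changes: $\nabla\varphi$ is replaced by a subgradient of $\psi$, and the term $Na/r_0$ is omitted. The subgradient is $(B,0,a/R_1(0),a/R_2(0))$ on the first part. On the second part it is $g(\theta)$, by Lemma 7.

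Let $u$ be the distance between the two paths. The force $a/r$ is decreasing in $r$, and $Na/r_0=O(1/S)$. Monotonicity of $\partial\psi$ and (2) give
$$(u^2/2)^{\textstyle\cdot}\le2\Gamma^2/s_*+O(u/S).$$
Hence $u\lesssim\sqrt{\Theta/s_*}+1/S$. This is much smaller than $e^{-2\Theta}=\kappa^{-1/50}$.

**The final iterate.** The remaining steps of (1) move the point by $O(\sqrt\Theta\,e^{-2\Theta})$. So the point $\hat x$ associated with the final iterate by (2) has norm $O(\sqrt\Theta\,e^{-2\Theta})$.

At $\hat x$ we have $\ell_{2\Theta}\ge-O(\Theta e^{-2\Theta})$. The pieces $-1$, $\ell_*$ and $\ell_\theta$ for $\theta\le\Theta$ are all at most $-\Omega(e^{-\Theta})$. Only pieces with $\theta\ge\Theta$ are therefore active. Property 3 gives a gradient norm $\gtrsim\beta\sqrt\Theta=\sqrt{C_0}$ in the original units. For large $C_0$ this contradicts Lemma 5. $\square$

## B Proofs of Results in Section 4.2

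Let $\delta^2=\sigma^2\tanh(1/(2m))$, which lies in $[\sigma^2/(3m),\,\sigma^2/(2m)]$. By rescaling and translating we may assume $\delta=S=1$ and $w_0=0$. Then
$$G\ge1,\qquad L\le e^K,\qquad m\ge K^2G^2/3 .$$
We must show that $\mathbb E\|\nabla f(w_T)\|^2\lesssim\Delta+\log(2KG)$.

We may also assume that $f$ is $C^\infty$ with positive definite Hessian. To arrange this, mollify $f$, take a convex combination with $\sqrt{1+\|w\|^2}$, and pass to the limit at the end. The domain of the conjugate $f^*$ then has nonempty interior and lies in the ball of radius $G$. Let $v_d$ denote the volume of the unit ball.

We first study the diffusion
$$dX_\theta=-e^{-\theta}\nabla f(X_\theta)\,d\theta+e^{-\theta}\sqrt{2/d}\;dB_\theta,\qquad0\le\theta\le K,$$
with $X_0$ uniform on the ball of radius $1/G$. For a fixed anchor $a$, the process $Z_\theta=e^\theta(X_\theta-a)$ satisfies
$$dZ=-\nabla V_\theta(Z)\,d\theta+\sqrt{2/d}\;dB,\qquad V_\theta(z)=e^\theta\big(f(a+e^{-\theta}z)-f(a)\big)-\tfrac12\|z\|^2 .$$
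Convexity gives $\partial_\theta V_\theta\le0$.

Let $P_z$ be the law of $Z$ started at $Z_0=z$. Let $Q_z$ be the law of the process that starts at $Z_K=z$ and runs as $\theta$ decreases, with the same drift $-\nabla V_\theta$ and the same noise per unit of elapsed time.

**Lemma 8.** *For every set of paths $\mathcal E$,*
$$\int e^{-dV_0(z)}P_z(\mathcal E)\,dz\le\int e^{-dV_K(z)}Q_z(\mathcal E)\,dz.$$

*Proof.* Brownian motion with a Lebesgue distributed starting point is invariant under time reversal. The drifts are globally Lipschitz, so Girsanov's theorem applies. By Itô's formula, the densities of $\int P_z\,dz$ and $\int Q_z\,dz$ with respect to this Brownian measure are $e^{U-dD/2}$ and $e^{U+dD/2}$, where
$$U=\int_0^K\Big(\tfrac12\operatorname{tr}\nabla^2V_\theta-\tfrac d4\|\nabla V_\theta\|^2\Big)d\theta,\qquad D=V_K(Z_K)-V_0(Z_0)-\int_0^K\partial_\theta V_\theta\,d\theta .$$
Now use $D\ge V_K(Z_K)-V_0(Z_0)$. $\square$

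For $j=1,\dots,K$, set $\tau_j=33G^2e^{-j}/d$ and
$$\Phi_j(a)=\tau_j\log\int e^{(\langle p,a\rangle-f^*(p))/\tau_j}\,dp,\qquad H(a)=I+\sum_{j=1}^K\nabla^2\Phi_j(a).$$
Each $\Phi_j$ is convex and $G$-Lipschitz. So $a\mapsto a+\sum_j\nabla\Phi_j(a)$ is injective, and a change of variables gives
$$\int_{\|a\|\le7G}\det H(a)\,da\le v_d(8KG)^d.\tag6$$

Let $\psi_a(p)=f^*(p)+f(a)-\langle p,a\rangle\ge0$, and let $\mathcal S_j$ be the convex set $\{\psi_a\le d\tau_j\}$. Since $\psi_a(\nabla f(x))\le2G\|x-a\|$, this set contains $\nabla f(x)$ whenever $\|x-a\|\le6Ge^{1-j}$.

**Lemma 9.** *The set $\mathcal S_j$ has a subset of size at most $e^{3d/K}$ such that every $p\in\mathcal S_j$ satisfies $\|p-c\|^2_{H(a)^{-1}}\lesssim G^2K^3e^{-j}$ for some $c$ in the subset.*

*Proof.* Let $\mu$ be the probability measure with density proportional to $e^{-\psi_a/\tau_j}$. Write $\bar p$ for its mean. Its covariance is $C=\tau_j\nabla^2\Phi_j(a)\preceq\tau_jH(a)$.

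Put $\lambda=1/(2K)$ and $A=\{p:\|p-\bar p\|_{C^{-1}}^2\le d/\lambda\}$. By Markov's inequality, $\mu(A)\ge1-\lambda$. For $c\in\mathcal S_j$, convexity of $\psi_a$ gives
$$\mu\big((1-\lambda)A+\lambda c\big)\ge(1-\lambda)^de^{-\lambda d}\mu(A)\ge e^{-5\lambda d}.$$
These sets are disjoint for points with $\|c-c'\|^2_{C^{-1}}>4d/\lambda^3$. A maximal family separated in this way has both required properties. $\square$

Say that a path *survives* if $\sup_\theta\|Z_\theta\|\le6G$. The reversed dynamics is unstable in directions where $f$ is flat, which makes survival unlikely.

**Lemma 10.** *There is a universal $C$ such that, for all $a$ and $z$,*
$$Q_z(\text{survival})\le(2KG)^{Cd}\,e^{-dK}\det H(a).$$

*Proof.* Under $Q_z$,
$$Z_{j-1}=eZ_j-(e-1)p_j+\xi_j .$$
Here $\xi_j\sim\mathcal N(0,(e^2-1)I/d)$ is independent of the path on $[j,K]$. The vector $p_j$ is a weighted average of $\nabla f(a+e^{-\theta}Z_\theta)$ over $[j-1,j]$. On survival, $p_j\in\mathcal S_j$.

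Fix net points $c_1,\dots,c_K$ from Lemma 9. There are at most $e^{3d}$ such sequences. It therefore suffices to bound the probability of the event $\mathcal E_c$ that the path survives and each $p_j$ is approximated by $c_j$.

Let $H=H(a)$ and $b=C_1G^4K^5$, with $C_1$ a large universal constant. Let $\phi_j$ be the density of $\mathcal N(m_j,\Sigma_j)$, where
$$m_0=0,\qquad em_j=m_{j-1}+(e-1)c_j,\qquad\Sigma_j=\big(I+b^2e^{-2j}H^2\big)/d .$$
Set $\tilde Z_{j-1}=eZ_j-(e-1)c_j+\xi_j$. We have $\Sigma_{j-1}+(e^2-1)I/d=e^2\Sigma_j$. So the conditional mean of $\phi_{j-1}(\tilde Z_{j-1})$, given the path on $[j,K]$, is $e^{-d}\phi_j(Z_j)$. It follows that
$$\mathcal M=\prod_{j=1}^K\frac{e^d\phi_{j-1}(\tilde Z_{j-1})}{\phi_j(Z_j)}$$
has mean one.

On $\mathcal E_c$, the vectors $Z_{j-1}$, $\tilde Z_{j-1}$ and $m_{j-1}$ have norm $O(G)$. Using $(1+x^2)^{-2}\le1/x$ for $x>0$,
$$\Big|\log\frac{\phi_{j-1}(\tilde Z_{j-1})}{\phi_{j-1}(Z_{j-1})}\Big|\lesssim G\,\|\Sigma_{j-1}^{-1}(p_j-c_j)\|\lesssim Gd\sqrt{e^j/b}\;\|p_j-c_j\|_{H^{-1}}\lesssim\frac{dG^2K^{3/2}}{\sqrt b}.$$
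For large $C_1$ the left side is at most $d/K$. Also $\Sigma_0\succeq b^2I/d$, $\Sigma_K\succeq I/d$ and $\|Z_0\|\le6G$. Hence, on $\mathcal E_c$,
$$\mathcal M\ge e^{dK-d}\,\frac{\phi_0(Z_0)}{\phi_K(Z_K)}\ge\frac{e^{dK-2d}}{\det(2bH)} .$$
Markov's inequality completes the proof. $\square$

**Lemma 11.** *There is a universal $C$ such that, for all $u\ge0$,*
$$\Pr\big(\|\nabla f(X_K)\|^2\ge u\big)\le\big((2KG)^Ce^{\Delta-u/4}\big)^d.$$

*Proof.* We may assume $u\le G^2$. Let $\mathcal A$ be the event that $\|X_\theta-X_K\|\le4Ge^{-\theta}$ for all $\theta$.

The drift contributes at most $Ge^{-\theta}$ to $X_\theta-X_K$. By Lévy's maximal inequality, the noise contribution exceeds $Ge^{-j}$ for some $\theta\ge j$ with probability at most $2\Pr(\chi_d^2>dG^2)$. A union bound over $j=0,\dots,K-1$ gives
$$\Pr(\mathcal A^c)\le2K\,2^{d/2}e^{-dG^2/4}\le(3K)^de^{-du/4}.$$

Write $g=\nabla f(X_K)$. For an anchor $a$, let $\mathcal E_a$ be the event that $Z$ survives, $\|g\|^2\ge u$, and $\|Z_K-g/2\|\le1$. A path in $\mathcal A$ with $\|g\|^2\ge u$ belongs to $\mathcal E_a$ for a ball of anchors of radius $e^{-K}$. All these anchors have norm at most $7G$. By Fubini's theorem,
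$$v_de^{-dK}\Pr\big(\mathcal A,\ \|g\|^2\ge u\big)\le\int_{\|a\|\le7G}\Pr(\mathcal E_a)\,da.\tag7$$

We have $V_0(Z_0)\le f(X_0)-f(a)\le\Delta+1$. So the density of $Z_0$ is at most $(Ge^{\Delta+1})^de^{-dV_0}/v_d$. On $\mathcal E_a$, the bound $L\le e^K$ gives
$$V_K(Z_K)\ge\langle g,Z_K\rangle-\|Z_K\|^2=\tfrac14\|g\|^2-\|Z_K-g/2\|^2\ge u/4-1 .$$
Surviving paths end in a ball of volume $v_d(6G)^d$. Lemma 8 therefore yields
$$\Pr(\mathcal E_a)\le\big(6G^2e^{\Delta+2-u/4}\big)^d\sup_zQ_z(\text{survival}).$$
Insert this in (7) and apply Lemma 10 and (6). The factors $v_de^{-dK}$ cancel. $\square$

*Proof of Theorem 2.* For $\theta\in[(t-1)/m,\,t/m]$, define
$$d\bar w_\theta=-e^{-\theta}\nabla f(w_{t-1})\,d\theta+e^{-\theta}\sqrt{2/d}\;dB_\theta,\qquad\bar w_0=0 .$$
The integral of $e^{-\theta}$ over this interval is $\eta_t$. The noise has total variance $\eta_t^2\coth(1/(2m))=\eta_t^2\sigma^2$. So we may take $w_t=\bar w_{t/m}$.

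Let $\tilde X$ solve the equation for $X$ with the additional drift $2(\bar w-\tilde X)$, and with $\tilde X_0=X_0$. The difference $D=\tilde X-\bar w$ has no noise term and is bounded. Monotonicity of $\nabla f$ gives
$$\frac{d}{d\theta}\|D\|^2\le-4\|D\|^2+4Ge^{-\theta}\|\bar w_\theta-w_{t-1}\| .$$
Moreover, $\mathbb E\|\bar w_\theta-w_{t-1}\|\lesssim e^{-\theta}(G/m+m^{-1/2})\lesssim e^{-\theta}/(KG)$.

Thus $h(\theta)=e^{2\theta}\mathbb E\|D_\theta\|^2$ satisfies $h'\le-2h+O(1/K)$ and $h(0)\le1$. It follows that $h(K)\lesssim1$ and $\int_0^Kh\lesssim1$.

By Girsanov's theorem, $\mathrm{KL}(\tilde X_K\,\|\,X_K)\le d\int_0^Kh\lesssim d$. The Donsker–Varadhan inequality and Lemma 11 now give
$$\tfrac d8\,\mathbb E\|\nabla f(\tilde X_K)\|^2\le\mathrm{KL}(\tilde X_K\,\|\,X_K)+\log\mathbb E\,e^{d\|\nabla f(X_K)\|^2/8}\lesssim d\big(\Delta+\log(2KG)\big).$$
Finally, $\mathbb E\|\nabla f(w_T)-\nabla f(\tilde X_K)\|^2\le h(K)\lesssim1$. $\square$

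## C Proofs of Results in Section 5

*Proof of Theorem 4.* We use the normalization of Appendix A.1. Below, $o(1)$ refers to $\sigma\to\infty$ with $\kappa$ fixed, uniformly over successful schedules.

Put $n=\lfloor(\log_2G)/100\rfloor$, $a=2/\sqrt n$ and $U_j=2^{n+1-j}$. For large $\kappa$ we have $a\le1$. Define
$$\psi(y,r)=2|r|+\sum_{j=1}^n\Big(ay_j+20\,(U_j|r|-ay_j)_+\Big).$$
This function is minimized at the origin and is $\Gamma$-Lipschitz with $\Gamma=100\cdot2^n\le G$. Let $\varphi$ be its envelope with $\iota=1$. Run (1) from the origin with $\alpha=1$.

**Choosing blocks.** For each power of two $b\in[\sqrt\kappa,\kappa/32]$, consider the block of steps with $b<s_{t-1}\le2b$. By Lemma 6, its steps have size $o(1)$ and sum to $b+o(1)$. At least half of these blocks contain $O(T/\log\kappa)$ steps. From that half, choose $n$ blocks whose scales satisfy $b_{j+1}\le b_j/64$.

Since $\Gamma^2\ll a^2b_n$, the displacement in (2) is smaller than the margin in each comparison of $U_ir$ with $ay_i$ below.

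**A coordinate that returns.** By Lemma 5 and (2), the point $\hat x$ associated with $x_T$ has $\hat r=0$. Suppose that, for every $j$, we had $y_j\ge ab_j$ at all times from the end of block $j$ onwards. Then all $n$ partial derivatives in $y$ would equal $a$ at $x_T$, and the gradient norm would be at least 2.

So this condition fails for some $j$. Take the first such index. Write $b=b_j$, $U=U_j$ and $\bar r=4a^2b/U$, and let $m$ be the number of steps in block $j$.

A step decreases $y_j$ by at most $a\eta_t$. Hence $y_j\le3ab+o(1)$ throughout the block. In the other direction, $y_j$ increases whenever $y_j<-\Gamma$, and Lemma 6 gives $\eta_t\le s_t+1$. By induction, $y_{j,t}\ge-\Gamma-1-as_t$. So $y_j\ge-3ab$ when the block starts, while $y_j<2ab$ when it ends.

**Good steps.** A step of the block taken from $r>\bar r$ increases $y_j$ by $19a\eta_t$. If $\ell$ is the total length of such steps, then $20a\ell-a(b+o(1))\le5ab$, so $\ell\le b/3$. The steps with $\eta_t<b/(4m)$ have total length at most $b/4$. Call all other steps of the block *good*. Their total length is at least $b/3$.

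**The radius.** During the block, $y_i\ge ab_i$ for every $i<j$, and $a^2b_i/U_i\ge8\bar r$. So for $r\le3\bar r$ those terms contribute nothing to $\partial_r\varphi$, and $\partial_r\varphi\le41U$.

Consider the potential $\min(r,2\bar r)^2$. From $r\le3\bar r$, the gradient part of a step lowers it by at most $4\bar r\cdot41U\eta_t=656a^2b\eta_t$. From $r>3\bar r$ the gradient part does not lower it, because $\eta_t\Gamma=o(1)$. The noise part never lowers it, and on a good step raises it by at least $\min(\sigma^2\eta_t^2,\bar r^2)$. Summing over the block,
$$\frac b3\min\Big\{\frac{\sigma^2b}{4m},\ \frac{\bar r^2}{\max\eta_t}\Big\}\le4\bar r^2+657a^2b^2\le700a^2b^2,$$
where the maximum is over the block.

The second term in the minimum tends to infinity with $\sigma$. For large $\sigma$ we therefore get $m\gtrsim\sigma^2/a^2\gtrsim\sigma^2n$. Since $m\lesssim T/\log\kappa$ and $n\gtrsim\log G$, the theorem follows. $\square$
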